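\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ip}{\mathcal{I}_p}
\newcommand{\Dp}{\mathcal{D}_p}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\off}{\lambda_{\rm off}}
\newcommand{\on}{\lambda_{\rm on}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
\Large\bf Twice the Speed Matches Perfect Foresight in Long-Run\\ Brownian Tracking with Symmetric Convex Costs
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A resource whose capacity changes at a bounded rate must follow a Brownian demand whose drift lies strictly between the rate limits. We compare the long-run average cost of online control with that of a clairvoyant planner who knows the whole demand path. Suppose that adjustments are free and that the imbalance cost is any even convex function. We prove that a single bang-bang rule, given a velocity range twice as wide and centered at the drift, costs no more than the clairvoyant optimum. No smaller factor works for all such costs. We then treat piecewise-linear costs, with ratio $\kappa\ge1$ between the larger and the smaller slope, together with proportional adjustment costs. Without extra speed, the ratio of online to clairvoyant cost is at most $7\log_2(1+\kappa)$, and its worst case is at least $\ln(1+\kappa)$. If the drift or the adjustment costs vanish, then $7$ can be replaced by $2$, and the worst case for $\kappa=1$ lies between $1.907$ and $2$. The proofs use an exact formula for the clairvoyant value under Lipschitz costs with a tolerance band, a reflection positivity property, and a Wiener--Hopf factorization.
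\end{abstract}

\section{Introduction}\label{sec:intro}
Computing, energy and workforce systems must match capacity to a fluctuating demand, and they can change capacity only gradually. The resulting mismatch has two sources: the operator does not know where demand will go, and the operator could not follow demand exactly even if its path were known. The usual way to separate the two is to compare online control with the optimal offline, or clairvoyant, plan.

Gao, Lu, Sharma, Squillante and Bosman~\cite{Gao} solve the discounted online problem with Brownian demand, bounded velocity, piecewise-linear running costs and proportional adjustment costs. Their optimal policy has two thresholds. In their experiments it outperforms a clairvoyant linear program that works with time slots of fixed length. They note that the comparison must reverse as the slots shrink, but they do not bound the gap that then opens. This leaves two questions. How much can perfect foresight save? How much additional speed would save as much? We study both for the long-run average cost.

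\subsection{Motivating applications}
A data center operator can invest in workload prediction or in servers that start faster. A grid operator can invest in load forecasts or in generators that ramp faster; see~\cite{ChoMeyn} for a Brownian model of ramp-limited supply. No forecast is worth more than exact knowledge of the future. A speed increase that matches the clairvoyant plan therefore matches every forecasting system, and a bound on the ratio of online to clairvoyant cost limits what any such system can gain.

\subsection{Related work}
The bounded velocity follower problem goes back to Bene\v{s}, Shepp and Witsenhausen~\cite{BSW}. Ankirchner et al.~\cite{Ank} study its long-run average version with quadratic cost and unknown parameters. The optimality results of these papers and of~\cite{Gao} concern adapted controls. General frameworks for anticipative control appear in~\cite{DavisBurstein,BankBielert}, but they do not evaluate the benchmark needed here.

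In online optimization with switching costs and no rate limits, Lin et al.~\cite{Lin} and Bansal et al.~\cite{Bansal} obtain competitive ratios $3$ and $2$ in one dimension. With ramp constraints, Badiei, Li and Wierman~\cite{Badiei} bound the additive loss of algorithms that have lookahead, and Shi et al.~\cite{Shi} compute competitive ratios within a class of affine policies. These results concern worst-case inputs. The idea of trading speed for clairvoyance is due to Kalyanasundaram and Pruhs~\cite{KP}, in scheduling.

The closest probabilistic work compares adaptive and nonadaptive approximation of a random path at a quadratic cost for velocity. Lifshits and Setterqvist~\cite{LS} consider a tube around Brownian motion, and Kabluchko and Lifshits~\cite{KL1,KL2} solve linear-quadratic versions by spectral methods. Under a one-sided constraint, Lifshits and Nikitin~\cite{LN} find a factor two between the energy of the best strategy in a diffusion class and that of the nonadaptive optimum. Abramson and Evans~\cite{AE} study Lipschitz minorants, which solve the clairvoyant problem when one sign of error is forbidden. Our problem has a hard velocity limit and a general convex penalty, so its optimizer is in general neither a linear filter nor an envelope.

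Three of our tools have clear precedents. The derivative formula for the offline cost is a version of a work-function identity used by Sellke~\cite{Sellke}. Our comparison of optimal plans with extremals plays the role of the switch relation of monotone estimation~\cite{Groeneboom}. Return operators for additive functionals that change sign are classical in Wiener--Hopf theory~\cite{LMRW}.

\subsection{Our contributions}
Our main result, Theorem~\ref{thm:double}, assumes free adjustments and an even convex imbalance cost. It shows that a velocity range twice as wide, centered at the demand drift, is worth at least as much as perfect foresight. One policy achieves this for all such costs at once, and the factor two is optimal.

The difficulty is to bound the clairvoyant cost from below with little loss, since that cost depends on the entire path. For Lipschitz convex costs with a tolerance band, and with proportional adjustment costs, Theorem~\ref{thm:value} expresses it exactly through an escape probability of a two-dimensional Markov process. For symmetric hinge costs and free adjustments, Theorem~\ref{thm:hinge} turns this formula into explicit bounds.

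Finally, Theorem~\ref{thm:ratio} treats the single-resource cost structure of~\cite{Gao} without extra speed. It shows that the worst-case ratio of online to clairvoyant cost is of order $\log(1+\kappa)$, where $\kappa$ measures the asymmetry between overage and shortage costs. The upper bound does not depend on the volatility, the rate limits or the adjustment costs.

Section~\ref{sec:model} describes the model. Sections~\ref{sec:main} and~\ref{sec:main2} state the results, Section~\ref{sec:num} evaluates them in two examples, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Mathematical Model}\label{sec:model}
Demand is $D(t)=bt+\sigma W(t)$, where $W$ is a standard Brownian motion and $\sigma>0$. A \emph{plan} is an absolutely continuous capacity path $P$ with $\theta_\ell\le\dot P\le\theta_u$. Its initial value is free. Throughout, we assume
\[
\theta_\ell<0<\theta_u,\qquad \theta_\ell<b<\theta_u ,
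\]
so that capacity can keep up with the trend. The imbalance $X=P-D$ costs $h(X)$ per unit time, where $h:\R\to[0,\infty)$ is convex, $h(0)=0$, and $h(x)\to\infty$ as $|x|\to\infty$. Adjustments cost $g(\dot P)$ per unit time, where
\[
g(v)=\Ip v^++\Dp v^-,\qquad \Ip,\Dp\ge0 .
\]
The model of~\cite{Gao} has $h(x)=\cC_+x^++\cC_-x^-$. There $\cC_+$ is the cost of idle primary capacity and $\cC_-$ is the net benefit lost by using a secondary resource. Net benefit equals an uncontrolled term minus the cost above. All our comparisons are between costs.

\section{Main Results: Convex Imbalance Costs}\label{sec:main}
We define the two values to be compared, and then present the exact formula, the explicit bounds and the doubling theorem in turn.

\subsection{Problem formulation}
Let $J_T(P)=\int_0^T[h(P-D)+g(\dot P)]\,dt$. A plan is \emph{online} if it is adapted to the filtration generated by $W$ and an independent initial value. Define
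\[
\on=\inf_{P\ \rm online}\ \limsup_{T\to\infty}\frac1T\,\E J_T(P),
\qquad
\off=\lim_{T\to\infty}\frac1T\,\E\min_P J_T(P).
\]
The minimum is taken separately for each demand path. It is attained by compactness and lower semicontinuity. Its expectation is superadditive in $T$, so the limit exists in $[0,\infty]$.

\subsection{Preliminaries}
The speeds relative to the trend and the associated length scales are
\[
a_u=\theta_u-b,\qquad a_\ell=b-\theta_\ell,\qquad \Theta=\theta_u-\theta_\ell,\qquad
A=\frac{\sigma^2}{2a_u},\qquad B=\frac{\sigma^2}{2a_\ell}.
\]
For $M\ge0$ let $h_M(x)=(|x|-M)^+$. For $0<\varepsilon\le1$ let
\begin{equation}\label{eq:mk}
m(\varepsilon)=\frac{\varepsilon}{\pi}\int_0^1\frac{(1-r^2)^2}{(1+r^2)(1-\varepsilon r^2)}\,dr,
\qquad
k(\varepsilon)=\min\Big\{1-\frac2\pi,\ \frac{1-\sqrt{1-\varepsilon}}2\Big\}.
\end{equation}
Note that $2m(1)=k(1)=1-2/\pi$.

\subsection{Case 1: Lipschitz costs with a tolerance band}
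Suppose $h$ is Lipschitz and its zero set is $[-M,M]$ with $M>0$. For $|x|\ge M$, the \emph{extremal from $x$} is the plan $P^x$ whose imbalance $X^x$ starts at $x$ and which obeys
\begin{equation}\label{eq:ext}
Y^x(t)=\int_0^th'(X^x(s))\,ds,\qquad
\dot P^x=\begin{cases}\theta_u,&Y^x>\Ip,\\ 0,&-\Dp<Y^x<\Ip,\\ \theta_\ell,&Y^x<-\Dp.\end{cases}
\end{equation}
These are the Pontryagin equations, run forward in time.

\begin{theorem}\label{thm:value}
Suppose $h$ is Lipschitz with zero set $[-M,M]$, $M>0$. Then $X^x(t)$ tends almost surely to $+\infty$ or to $-\infty$. If $p(x)$ is the probability that the limit has the sign opposite to $x$, then
\[
\off=\int_{|x|>M}|h'(x)|\,p(x)\,dx .
\]
\end{theorem}

An extremal that starts too high runs away upward, and one that starts too low runs away downward. The clairvoyant planner starts at the dividing point, whose law is given by $p$. The formula involves no optimization and no anticipation. It also determines $\off$ as a limit for every Lipschitz cost, since $(h-\delta)^+$ is within $\delta$ of $h$ and has a tolerance band after a translation.

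\subsection{Case 2: Symmetric hinge costs and $\boldsymbol{\Ip=\Dp=0}$}
\begin{theorem}\label{thm:hinge}
Suppose $h=h_M$ with $M\ge0$, and $\Ip=\Dp=0$. Put
\[
m_u=2A\,m(e^{-2M/A}),\quad k_u=k(e^{-2M/A}),\quad m_\ell=2B\,m(e^{-2M/B}),\quad k_\ell=k(e^{-2M/B}).
\]
Then, for every $t>0$,
\[
\frac{m_u}{1+tk_u}+\frac{m_\ell}{1+k_\ell/t}\ \le\ \off\ \le\ m_u+m_\ell .
\]
\end{theorem}

Each of $m_u$ and $m_\ell$ is the clairvoyant cost of one rate limit acting alone. Indeed, the bounds show that $\off\to m_u$ as $\theta_\ell\to-\infty$. For $h(x)=|x|$ this limit is $(1-2/\pi)A$. The lower bound controls the overlap between the costs of the two limits.

\subsection{Case 3: Even convex costs and $\boldsymbol{\Ip=\Dp=0}$}
We can now state the main result.

\begin{theorem}\label{thm:double}
Suppose $\Ip=\Dp=0$.
\begin{enumerate}
\item[I.] For every even convex cost $h$,
\begin{equation}\label{eq:double}
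\off\ \ge\ \int_\R h(x)\,\frac{\Theta}{\sigma^2}\,e^{-2\Theta|x|/\sigma^2}\,dx .
\end{equation}
The right side is the steady-state cost of the online rule $\dot P=b-\Theta\sgn(P-D)$, whose velocity range has length $2\Theta$.
\item[II.] Suppose $a_u=a_\ell$, and fix any velocity interval of length less than $2\Theta$. There is an even convex cost for which $\off<\infty$ under the original limits, while every online plan with velocities in the new interval has infinite long-run average cost.
\end{enumerate}
\end{theorem}

For $b=0$ and limits $\pm\theta$, the theorem says that chasing the current demand at speed $2\theta$ is at least as good as any plan of speed $\theta$ made with full knowledge of the future. The planner may tailor the plan to $h$, whereas the online rule does not need to know $h$ or $\sigma$. The result can also be read at equal speeds.

\begin{corollary}\label{cor:half}
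Suppose $\Ip=\Dp=0$ and $a_u=a_\ell=\theta$. Let $X_\infty$ be the steady-state imbalance under $\dot P=b-\theta\sgn(P-D)$. Then $\E h(X_\infty/2)\le\off$ for every even convex cost $h$. In particular, $\on\le2^q\off$ for $h(x)=|x|^q$, $q\ge1$.
\end{corollary}

In this setting, foresight can at best halve the tracking error.

\section{Main Results: Piecewise-Linear Costs with Adjustment Costs}\label{sec:main2}
We return to the costs of~\cite{Gao}. Both controllers now have the same rate limits. Let $\cC_\pm>0$, $\cC=\min\{\cC_+,\cC_-\}$ and $\kappa=\max\{\cC_+,\cC_-\}/\cC$.

\begin{theorem}\label{thm:ratio}
Suppose $h(x)=\cC_+x^++\cC_-x^-$.
\begin{enumerate}
\item[I.] If $b=0$, or if $\Ip=\Dp=0$, then $\on\le2\log_2(1+\kappa)\,\off$.
\item[II.] For all parameters allowed in Section~\ref{sec:model}, $\on\le7\log_2(1+\kappa)\,\off$.
\item[III.] Already for $b=\Ip=\Dp=0$, the supremum of $\on/\off$ over the rate limits is at least $\ln(1+\kappa)$. For $\kappa=1$ it is at least $\pi\ln2/(\pi-2)>1.907$.
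\end{enumerate}
\end{theorem}

When $b=0$, the guarantee in Part~I is met by a two-threshold policy of the form found in~\cite{Gao}, with thresholds chosen for the average cost. The theorem shows that cost asymmetry is the only feature of this model that can make the ratio large. When shortages are very expensive, an online controller must carry a reserve at all times, while a clairvoyant one builds capacity only before a surge. The proof of Part~III also shows that no fixed increase in speed compensates for this at all $\kappa$. Hence the symmetry assumption in Theorem~\ref{thm:double} cannot be dropped.

\section{Numerical Illustration}\label{sec:num}
The following figures are evaluations of the bounds above. Take $h(x)=|x|$, $b=0$, limits $\pm\theta$ and free adjustments. In units of $\sigma^2/\theta$, the bang-bang rule costs $0.5$ at speed $\theta$ and $0.25$ at speed $2\theta$. By Theorem~\ref{thm:hinge}, the clairvoyant cost at speed $\theta$ lies between $0.2665$ and $0.3634$.

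The base experiments of~\cite{Gao} use $\cC_+=20$ and $\cC_-=2$. With these slopes and driftless demand, Theorem~\ref{thm:ratio} bounds the cost ratio by $2\log_211<6.92$ for every volatility, pair of rate limits and pair of adjustment costs.

\section{Conclusions}\label{sec:concl}
For Brownian demand, even convex costs and free adjustments, two is the exact factor by which the velocity range must grow to replace perfect foresight in the long run. For piecewise-linear costs with proportional adjustment costs, the worst-case value of foresight is logarithmic in the cost asymmetry.

We do not claim that the constants in Theorem~\ref{thm:ratio} are optimal, and we have not treated discounting or time-varying drift. We conjecture that the inequality $\E h(X_\infty/2)\le\off$ of Corollary~\ref{cor:half} extends to symmetric L\'evy demand with finite variance.

\appendix
\section{Proofs of Results in Section~\ref{sec:main}}
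Dividing $P$ and $D$ by $\sigma$, we assume $\sigma=1$ in both appendices. When $g=0$ we may also subtract $bt$ from $P$ and $D$, which gives driftless demand and limits $-a_\ell,a_u$.

\subsection{Proof of Theorem~\ref{thm:value}}
\paragraph{Step 1: The extremals.}
We construct \eqref{eq:ext} one regime at a time, switching whenever $Y^x$ reaches a threshold. If $0$ is a threshold, we start in the regime on the side of $\sgn x$. When $Y^x$ reaches a threshold from below, we must have $X^x\ge M$. By the strong Markov property, $X^x$ then immediately spends positive time above $M$, before it can reach $-M$. Thus $Y^x$ enters the next regime at once. The same holds from above. Among any three consecutive switches, two have opposite directions, and $X^x$ must cross $[-M,M]$ between them. Since the drift is bounded, switches cannot accumulate.

At each entry into the top regime, $X^x$ has conditional probability at least $1-e^{-4a_uM}$ of never reaching $-M$, in which case that regime is final. The bottom regime is analogous. Hence there are finitely many switches. The middle regime cannot be final, because $\int_0^th'(X)\,ds$ is almost surely unbounded when $X$ is a Brownian motion with constant drift. Therefore $X^x$ and $Y^x$ both tend to $+\infty$ or both tend to $-\infty$.

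\paragraph{Step 2: The optimal starting point.}
Let $P^*$ minimize $J_T$, with the smallest possible initial imbalance $\xi_T$. We claim that
\begin{equation}\label{eq:switch}
Y^x(T)>0\ \Longrightarrow\ \xi_T\le x,\qquad\qquad Y^x(T)<0\ \Longrightarrow\ \xi_T\ge x .
\end{equation}
Away from switching times, $\dot P^x$ is the unique maximizer of $v\mapsto Y^xv-g(v)$ on $[\theta_\ell,\theta_u]$. For any plan $P^x+\Delta$, convexity of $h$ therefore gives
\begin{equation}\label{eq:conv}
J_T(P^x+\Delta)-J_T(P^x)\ \ge\ \int_0^T(\dot Y^x\Delta+Y^x\dot\Delta)\,dt=Y^x(T)\Delta(T),
\end{equation}
with equality only if $\Delta$ is constant. Take $\Delta=(P^*-P^x)^+$. The left side equals $J_T(P^*)-J_T(P^*\wedge P^x)$, which is nonpositive. If $Y^x(T)>0$, this forces $\Delta(T)=0$ and equality in \eqref{eq:conv}, so $\Delta\equiv0$. This proves the first implication, and the second is symmetric.

For $x>M$, \eqref{eq:switch} gives
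\[
\PP(\xi_T>x)\le\PP(Y^x(T)\le0),\qquad \PP(\xi_T\ge x)\ge\PP(Y^x(T)<0).
\]
Both right sides tend to $p(x)$. To dominate them, note that $\dot Y^x\ge h(M+1)$ as long as $X^x>M+1$. Until $X^x$ first falls to $M+1$, the extremal is therefore in the top regime from time $t_0=\Ip/h(M+1)$ on, and $X^x(t)\ge x-\Theta t_0+a_ut-W(t)$. Hence $\PP(Y^x(T)\le0)\le e^{-2a_u(x-M-1-\Theta t_0)}$. The case $x<-M$ is the same. Integrating against $|h'(x)|\,dx$, we obtain
\begin{equation}\label{eq:lim}
\lim_{T\to\infty}\E h(\xi_T)=\int_{|x|>M}|h'(x)|\,p(x)\,dx .
\end{equation}

\paragraph{Step 3: The growth rate of the cost.}
Fix $T$ and a demand path. Let $C(t)$ be the minimal cost on $[t,T]$. Take an optimal plan $P^*$ on $[t,T]$ and extend it as a constant to the left of $t$. Using it on $[s,T]$ gives
\begin{equation}\label{eq:env}
C(s)\le C(t)+\int_s^th(P^*(r)-D(r))\,dr,\qquad 0\le s\le T,
\end{equation}
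where the integral is oriented. Truncating a plan to the range of $D$ does not increase its cost, so optimal plans can be chosen uniformly bounded. Since $C$ is nonincreasing, \eqref{eq:env} shows that it is Lipschitz.

Equality holds in \eqref{eq:env} at $s=t$. Thus $C'(t)=-h(P^*(t)-D(t))$ at every interior point of differentiability, for every optimal $P^*$. Integrating and using the stationary increments of $D$, we get $\E\min J_T=\int_0^T\E h(\xi_s)\,ds$. Together with \eqref{eq:lim}, this proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:hinge}: Step 1}
Since $|h_M-h_0|\le M$ and the bounds are continuous in $M$, we may assume $M>0$. In this step we introduce a return operator and prove that it is nonnegative definite.

For $a>0$ and $x\ge0$, let $X(t)=M+x+at+W(t)$ and $Y(t)=\int_0^th_M'(X)\,ds$. Thus $Y$ is the time spent above $M$ minus the time spent below $-M$. Let $\tau$ be the first return of $Y$ to $0$. For bounded Borel $f$ on $[0,\infty)$, define
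\[
(K_af)(x)=\E\big[f(|X(\tau)|-M);\ \tau<\infty\big].
\]
Inner products and norms below are those of $L^2(0,\infty)$. A \emph{downcrossing} is a time interval on which $X$ goes from $M$ to $-M$ while staying strictly between them.

We record the laws of the occupation times for $a=1$; other values follow by Brownian scaling. Write
\[
\varepsilon=e^{-4M},\qquad \rho(y)=\frac{1-y}{1+y},\qquad y_\pm=\sqrt{1\pm z},\qquad \rho_\pm=\rho(y_\pm),\qquad
\phi(z)=\frac{1+\rho_+}{1+\varepsilon\rho_+},
\]
with principal square roots, so that $|\rho_\pm|\le1$. Let $T^+$ be the time spent above $M$ before hitting $-M$, starting from $M$. Let $T^-$ be the time spent below $-M$ before hitting $M$, starting from $-M$. Then
\begin{equation}\label{eq:blocks}
\E[e^{-zT^+/2};T^+<\infty]=\varepsilon\phi(z),\qquad \E e^{-zT^-/2}=\phi(z),\qquad \operatorname{Re}z\ge0 .
\end{equation}
To see this, solve $f''+2f'=z\mathbf 1_{\{|x|>M\}}f$ with value $1$ at the target level. The bounded solution is a multiple of $e^{-(1+y_+)x}$ above $M$, a multiple of $e^{(y_+-1)x}$ below $-M$, and a combination of $1$ and $e^{-2x}$ in between. Matching values and first derivatives gives \eqref{eq:blocks}. Since $\phi$ vanishes at infinity, these laws have no finite atoms.

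\begin{lemma}\label{lem:pos}
The form $\ip{f}{K_a\tilde f}$ is finite, symmetric and nonnegative definite on bounded functions. Moreover, $\|K_af\|^2\le\ip f{K_af}$.
\end{lemma}

\begin{proof}
Write $K=K_a$. Finiteness follows from $K1(x)\le e^{-2ax}$. Take $f,\tilde f\ge0$. Let $\Q$ be the $\sigma$-finite law of the two-sided path $X(t)=x+at+W(t)$, $t\in\R$, with $x$ distributed by Lebesgue measure. It is invariant under time shifts and under the reflection $X(t)\mapsto-X(-t)$. The reflection maps downcrossings to downcrossings and, since $h_M'$ is odd, maps $Y(t)$ to $Y(-t)$.

If $X(t)>M$, let $\tau_t$ be the first later time at which $Y$ returns to $Y(t)$. When $\tau_t<\infty$, set $F(t)=f(X(t)-M)\tilde f(|X(\tau_t)|-M)$. Set $F(t)=0$ in all other cases. Then $\ip f{K\tilde f}=\Q\int_0^1F(t)\,dt$.

If $\tau_t<\infty$, the maximum of $Y$ on $[t,\tau_t]$ is attained on a downcrossing. By the strong Markov property and the absence of atoms in \eqref{eq:blocks}, distinct downcrossings carry distinct values of $Y$, $\Q$-almost everywhere. So this downcrossing is unique, and we assign $t$ to it.

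Given a downcrossing $c$ and $y>0$, follow $Y$ forward from the end of $c$ until it first equals $Y(c)-y$. Let $G_f^+(c,y)$ be the value of $f(|X|-M)$ at that time if this happens before $Y$ exceeds $Y(c)$, and $0$ otherwise. Define $G_f^-(c,y)$ in the same way, going backward from the start of $c$.

The times assigned to $c$ are exactly the backward passage times at which $X>M$ and for which both passages succeed. On these times, $t\mapsto y=Y(c)-Y(t)$ is one-to-one with slope $-1$. The backward passage times at which $X=M$ form a null set, whose image under the Lipschitz map $Y$ is null. So the integral of $F$ over the times assigned to $c$ is $\int_0^\infty G_f^-G_{\tilde f}^+\,dy$. Summing over integer translates and using shift invariance gives
\[
\ip f{K\tilde f}=\Q\sum_c\int_0^\infty G_f^-(c,y)\,G^+_{\tilde f}(c,y)\,dy ,
\]
where the sum is over downcrossings that end in $[0,1)$.

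These end points are stopping times. We may therefore replace $G^+_{\tilde f}(c,y)$ by its expectation $\bar G_{\tilde f}(y)$ for a path started at $-M$. By reflection and shift invariance,
\[
\Q\sum_cG_f^-(c,y)=\Q\sum_cG_f^+(c,y)=n\,\bar G_f(y),\qquad n=\Q\sum_c1 .
\]
Hence $\ip f{K\tilde f}=n\int_0^\infty\bar G_f\bar G_{\tilde f}\,dy$. Taking $f=\tilde f=1$ shows that $n<\infty$. The identity extends to signed functions by linearity, which proves symmetry and nonnegativity.

Finally, symmetry and $K1\le1$ give $\ip f{Kf}\le\ip{f^2}{K1}\le\|f\|^2$. The Cauchy--Schwarz inequality for the form then yields
\[
\|Kf\|^2\le\ip{Kf}{K(Kf)}^{1/2}\ip f{Kf}^{1/2}\le\|Kf\|\,\ip f{Kf}^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hinge}: Step 2}
We next reduce the theorem to the following two facts, in which $\varepsilon=e^{-4aM}$:
\begin{equation}\label{eq:moments}
\ip1{K_a1}=m(\varepsilon)/a,\qquad \|K_a1\|^2\le k(\varepsilon)\,m(\varepsilon)/a .
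\end{equation}
Write $K_u,K_\ell$ for the operators with $a=a_u,a_\ell$. Set $v_u(x)=p(M+x)$ and $v_\ell(x)=p(-M-x)$. Theorem~\ref{thm:value} and the strong Markov property at the first switch give
\[
\off=\ip1{v_u}+\ip1{v_\ell},\qquad v_u=K_u(1-v_\ell),\qquad v_\ell=K_\ell(1-v_u).
\]
The upper bound follows from $v_u\le K_u1$ and $v_\ell\le K_\ell1$.

For constants $\alpha,\beta\ge0$, let $f_u=1-v_\ell-\alpha$ and $f_\ell=1-v_u-\beta$. Then $K_uf_u=v_u-\alpha K_u1$, and symmetry gives $\ip{v_\ell}{K_u1}=m_u-\ip1{v_u}$. Analogous identities hold with the indices exchanged. By Lemma~\ref{lem:pos} and these identities,
\begin{align*}
0\le\|K_uf_u+K_\ell f_\ell\|^2&\le\ip{f_u}{K_uf_u}+\ip{f_\ell}{K_\ell f_\ell}+2\ip{K_uf_u}{K_\ell f_\ell}\\
&=\off-(2\alpha-\alpha^2)m_u-(2\beta-\beta^2)m_\ell+2\alpha\beta\ip{K_u1}{K_\ell1}.
\end{align*}
By \eqref{eq:moments}, the last term is at most $t\alpha^2k_um_u+\beta^2k_\ell m_\ell/t$. Choosing $\alpha=1/(1+tk_u)$ and $\beta=1/(1+k_\ell/t)$ gives the lower bound.

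It remains to prove \eqref{eq:moments}. By scaling we take $a=1$.

\subsection{Proof of Theorem~\ref{thm:hinge}: Step 3}
We compute the Laplace transform of $K_11$. Let $S_n$ be a random walk whose step is the difference of two independent copies of $T^-$. Let $\nu$ be independent of it, with $\PP(\nu\ge n)=\varepsilon^n$, and let $S=\max_{0\le n\le\nu}S_n$. By \eqref{eq:blocks}, $S$ has the law of $-\inf_tY(t)$ for a path started at $M$. A path started at $M+x$ first hits $M$ at a time $T_x\le\infty$ with $\E e^{-zT_x/2}=e^{-(1+y_+)x}$ for $z>0$, and $Y(T_x)=T_x$. Therefore
\[
K_11(x)=\PP(T_x\le S)=\PP(Z\ge x),\quad x>0,\qquad\text{where } Z=\max_{t\le S}(-t-W(t))
\]
and $W$ is independent of $S$.

Spitzer's identity~\cite{Spitzer} states that, for $\operatorname{Re}z\ge0$,
\[
\Psi(z):=\E e^{-zS/2}=\exp\sum_{n\ge1}\frac{\varepsilon^n}{n}\big(\E e^{-zS_n^+/2}-1\big).
\]
The steps are symmetric and have no atoms. Hence
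\begin{equation}\label{eq:atom}
\PP(Z>0)=\PP(S>0)=1-\sqrt{1-\varepsilon},
\end{equation}
and $\Psi(z)\Psi(-z)=(1-\varepsilon)/(1-\varepsilon\phi(z)\phi(-z))$ on the imaginary axis. Define $w(z)=(1+\varepsilon\rho_+)/\Psi(z)$. Then $w(0)=1$, and $\log w$ is bounded, analytic in the right half-plane and continuous on its closure. From
\[
(1+\varepsilon\rho_+)(1+\varepsilon\rho_-)-\varepsilon(1+\rho_+)(1+\rho_-)=(1-\varepsilon)(1-\varepsilon\rho_+\rho_-)
\]
we obtain the factorization
\begin{equation}\label{eq:WH}
w(z)w(-z)=1-\varepsilon\rho_+\rho_-,\qquad z\in i\R .
\end{equation}
We claim that
\begin{equation}\label{eq:LT}
\E e^{-sZ}=w(s(s+2)),\qquad s>0 .
\end{equation}
Fourier inversion gives the absolutely convergent integral
\[
\int_0^\infty e^{-sx}\,\PP(T_x\le S)\,dx=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{1-\Psi(z)}{z\,(1+s+y_-)}\,dz .
\]
Put $z_0=s(s+2)$, so that $1/(1+s+y_-)=(s+1-y_-)/(z+z_0)$. Equation \eqref{eq:WH} can be rewritten as $(1+y_-)w(-z)=2/w(z)-(1-y_-)\Psi(z)$. The integrand therefore equals
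\[
\frac{s(1-\Psi(z))+2(1-1/w(z))}{z(z+z_0)}+\frac{(1+y_-)(w(-z)-1)}{z(z+z_0)} .
\]
Both terms are continuous at $0$, since $\E S<\infty$. The first is analytic and $O(|z|^{-2})$ in the right half-plane, so its integral vanishes. The second is $O(|z|^{-3/2})$ in the left half-plane, where its only pole is $-z_0$, with residue $(1-w(z_0))/s$. This proves \eqref{eq:LT}.

By \eqref{eq:LT}, $\E Z=-2\lim_{z\downarrow0}z^{-1}\log w(z)$. Poisson's formula for the half-plane gives
\[
\E Z=-\frac2\pi\int_0^\infty\frac{\log|w(i\xi)|^2}{\xi^2}\,d\xi .
\]
Substitute $\xi=4r(1+r^2)/(1-r^2)^2$ with $0<r<1$. Then $\sqrt{1+i\xi}=(1+r^2+2ir)/(1-r^2)$ and $|\rho_+|=r$, so $|w(i\xi)|^2=1-\varepsilon r^2$. Integration by parts yields
\[
\ip1{K_11}=\E Z=\frac2\pi\int_0^1\frac{2\varepsilon r}{1-\varepsilon r^2}\cdot\frac{(1-r^2)^2}{4r(1+r^2)}\,dr=m(\varepsilon).
\]

\subsection{Proof of Theorem~\ref{thm:hinge}: Step 4}
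We finally bound $\|K_11\|^2=\E\min\{Z,Z'\}$, where $Z'$ is an independent copy of $Z$. We do so by continuing the transform \eqref{eq:LT} analytically.

Equation \eqref{eq:WH} extends $w$ to $\mathbb C\setminus(-\infty,-1]$, with $w$ and $1/w$ bounded. The function $\Lambda(\zeta)=w(\zeta^2-1)$ is then analytic for $\operatorname{Re}\zeta>0$. Off $[\sqrt2,\infty)$ it satisfies
\[
\Lambda(\zeta)=\frac{1-\varepsilon\rho(\zeta)\,\rho(\sqrt{2-\zeta^2})}{w(1-\zeta^2)} .
\]
The singularity of the right side at $\zeta=-1$ is removable, since $\rho(1)=0$. So $\Lambda$ extends to a bounded analytic function on $\mathbb C\setminus(-\infty,-\sqrt2]$. It is real on $(-\sqrt2,\infty)$ and continuous up to the cut from above. For $t>\sqrt2$, put $r=(t-1)/(t+1)$ and $\omega=\rho(i\sqrt{t^2-2})$. Then
\[
\Lambda(-t+i0)=w(t^2-1)\,\frac{1+\varepsilon\omega/r}{1+\varepsilon r\omega}.
\]
Here $|\omega|=1$, $\operatorname{Re}\omega=(3-t^2)/(t^2-1)$ and $\operatorname{Im}\omega<0$. The boundary value is thus a positive multiple of
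\[
(1+\varepsilon\omega/r)(1+\varepsilon r\bar\omega)=(1-\varepsilon)^2+\frac{8\varepsilon}{(t^2-1)^2}+i\varepsilon\Big(\frac1r-r\Big)\operatorname{Im}\omega ,
\]
which lies in the open fourth quadrant.

By the maximum principle, $\operatorname{Im}\Lambda<0$ in the upper half-plane. Hence $\Lambda$ is nonincreasing on $(-\sqrt2,\infty)$, and so it is positive there. Both $\operatorname{Im}\Lambda$ and $\arg\Lambda$ are bounded harmonic functions in the upper half-plane. Their Poisson representations and $\Lambda(1)=1$ give
\begin{equation}\label{eq:reps}
\E e^{-sZ}=1-\int_0^\infty\frac{s\,j(y)}{y(y+s)}\,dy=\exp\Big(-\int_0^\infty\frac{s\,\eta(y)}{y(y+s)}\,dy\Big).
\end{equation}
Here $-\pi j(y)$ and $-\pi\eta(y)$ are the imaginary part and the argument of $\Lambda(1-y+i0)$. Both vanish for $y<1+\sqrt2$, and we have shown that $j\ge0$ and $0\le\eta\le\frac12$.

The first representation says that $\PP(Z>x)=\int e^{-xy}\mu(dy)$ with $\mu(dy)=j(y)\,dy/y$. Since $1/(y+y')\le\frac14(1/y+1/y')$, \eqref{eq:atom} gives
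\begin{equation}\label{eq:k1}
\E\min\{Z,Z'\}=\iint\frac{\mu(dy)\mu(dy')}{y+y'}\le\frac12\,\PP(Z>0)\,\E Z=\frac{1-\sqrt{1-\varepsilon}}2\,m(\varepsilon).
\end{equation}

The second representation says that $Z$ is the value at time $1$ of a driftless subordinator $(Z_t)$ whose L\'evy measure $\Pi$ has density $\int e^{-xy}\eta(y)\,dy$. We compare it with $G=m(\varepsilon)\chi^2$, where $\chi$ is standard normal. This gamma variable has the same representation, with subordinator $(G_t)$, L\'evy measure $\Pi_G$ and
\[
\eta_G(y)=\tfrac12\mathbf 1_{\{y>y_0\}},\qquad y_0=\frac1{2m(\varepsilon)} .
\]
The means agree, so $\int(\eta-\eta_G)y^{-2}dy=0$. Moreover, $\eta-\eta_G$ is nonnegative below $y_0$ and nonpositive above it.

Let $\psi$ be concave and Lipschitz on $[0,\infty)$ with $\psi(0)=0$. Then $y^2\int\psi(x)e^{-xy}dx=\int y\psi(x/y)e^{-x}dx$ is nondecreasing in $y$. It follows that $\int\psi\,d(\Pi-\Pi_G)\le0$. Take the two subordinators independent and put $R_t=Z_t+G_{1-t}$. Applying the last inequality to $\psi(R_t+\cdot)-\psi(R_t)$ gives
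\[
\frac d{dt}\E\psi(R_t)=\E\int[\psi(R_t+x)-\psi(R_t)]\,(\Pi-\Pi_G)(dx)\le0 .
\]
Thus $\E\psi(Z)\le\E\psi(G)$. We apply this to each argument of the minimum in turn:
\begin{equation}\label{eq:k2}
\E\min\{Z,Z'\}\le\E\min\{G,G'\}=m(\varepsilon)\Big(1-\tfrac12\E|\chi^2-\chi'^2|\Big)=\Big(1-\frac2\pi\Big)m(\varepsilon).
\end{equation}
The last equality holds because $(\chi^2-\chi'^2)/2$ is a product of two independent standard normal variables. Inequalities \eqref{eq:k1} and \eqref{eq:k2} complete the proof of \eqref{eq:moments}, and hence of the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:double} and Corollary~\ref{cor:half}}
\paragraph{Part I.}
Take $b=0$ and put $\theta=\Theta/2$. Since $h$ is even, the limits $[-a_\ell,a_u]$ and $[-a_u,a_\ell]$ give the same clairvoyant value. The average of two plans, one for each pair of limits, has velocity in $[-\theta,\theta]$. By convexity, the clairvoyant value for $[-\theta,\theta]$ is no larger. It therefore suffices to treat $a_u=a_\ell=\theta$.

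We first show that
\begin{equation}\label{eq:num}
8m(\varepsilon)/\varepsilon\ \ge\ 1+k(\varepsilon),\qquad 0<\varepsilon\le1 .
\end{equation}
By \eqref{eq:mk}, $m(\varepsilon)/\varepsilon$ is a power series with positive coefficients. The first three are $1-\frac8{3\pi}$, $\frac{16}{5\pi}-1$ and $1-\frac{328}{105\pi}$. Hence
\[
8m(\varepsilon)/\varepsilon-1\ \ge\ 0.209+0.148\,\varepsilon+0.045\,\varepsilon^2 .
\]
For $\varepsilon\ge0.84$ the right side exceeds $0.365>1-2/\pi$. On $[0,0.84]$ the function $(1-\sqrt{1-\varepsilon})/2$ is convex with end values $0$ and $0.3$, so it lies below $0.209+0.148\,\varepsilon$. This proves \eqref{eq:num}.

For $h=h_M$, Theorem~\ref{thm:hinge} with $t=1$ and $\varepsilon=e^{-4\theta M}$ now gives
\[
\off\ge\frac{2m(\varepsilon)}{\theta(1+k(\varepsilon))}\ge\frac{e^{-4\theta M}}{4\theta}=\int_\R h_M(x)\,2\theta e^{-4\theta|x|}\,dx .
\]
Every even convex cost has the form $h=\int h_M\,\mu(dM)$ for a positive measure $\mu$ on $[0,\infty)$. The minimum of an integral is at least the integral of the minima, so Fatou's lemma gives \eqref{eq:double}.

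Under the stated rule, $dX=-\Theta\sgn(X)\,dt-dW$. This equation has a unique strong solution, as does every such equation with bounded measurable drift~\cite[Proposition 5.5.17]{KS}. Its stationary density is $\Theta e^{-2\Theta|x|}$. This proves Part~I. At speed $\theta=\Theta/2$ the stationary imbalance is twice as large in law, which proves the corollary.

\paragraph{Part II.}
We use two bounds that will also be needed for Theorem~\ref{thm:ratio}.

\begin{lemma}\label{lem:two}
(i) On every finite horizon there are plans $\underline P\le D\le\overline P$ such that each of $\overline P(t)-D(t)$ and $D(t)-\underline P(t)$ exceeds $x\ge0$ with probability at most $e^{-x/A}+e^{-x/B}$.

(ii) Let $a>0$ and let $\mathcal E$ be a standard exponential variable. An online plan with $\dot P-b\le a$ has long-run average cost at least $\inf_z\E h(z-\mathcal E/(2a))$. If instead $\dot P-b\ge-a$, the bound is $\inf_z\E h(z+\mathcal E/(2a))$.
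\end{lemma}

\begin{proof}
For (i), take $\overline P(t)=bt+\sup_s[W(s)-a_u(s-t)^+-a_\ell(t-s)^+]$, and define $\underline P$ analogously. The tail bound holds because $\sup_{s\ge0}(W(s)-as)$ is exponential with mean $1/(2a)$.

For (ii), suppose the average cost is finite. The expected occupation measures of $X$ on $[0,T]$, divided by $T$, are then tight as $T\to\infty$. Let $\mu$ be a limit point. The average cost is at least $\int h\,d\mu$. Let $f\ge0$ be smooth with compact support. It\^o's formula for a primitive of $f$, together with $\dot P-b\le a$, gives $\int(f+f'/(2a))\,d\mu\ge0$.

This positive functional of $f$ is integration against a measure $\mu_0$. Smooth cutoffs show that $\mu_0$ is a probability measure with Fourier transform $(1+i\xi/(2a))\hat\mu(\xi)$. Thus $\mu$ is the convolution of $\mu_0$ with the law of $-\mathcal E/(2a)$, and the bound follows. The other case is symmetric.
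\end{proof}

Let $a_u=a_\ell=\theta$. An interval of length less than $4\theta$ forces $\dot P-b\le a$ or $\dot P-b\ge-a$ for some $a\in(0,2\theta)$. Take $h(x)=e^{2a|x|}-1$. By Lemma~\ref{lem:two}(ii), every online plan in the new interval has infinite average cost. By Lemma~\ref{lem:two}(i), the plan $(\overline P+\underline P)/2$ satisfies $\PP(|X(t)|>x)\le4e^{-4\theta x}$. Since $2a<4\theta$, we get $\off<\infty$.\qed

\section{Proofs of Results in Section~\ref{sec:main2}}
The proof of Theorem~\ref{thm:ratio} has three steps. We bound the tradeoff between imbalance and movement for clairvoyant plans, evaluate a family of online policies, and then match the two.

\subsection{Proof of Theorem~\ref{thm:ratio}: Step 1}
Let $\gamma=\sqrt2\,\Gamma(3/4)^2/\pi$, so that $0.4569<\gamma^2<0.4570$.

\begin{lemma}\label{lem:tv}
If $h(x)=|x|$, $b=0$ and $\Ip=\Dp=c>0$, then $\off\ge\gamma\sqrt c$ for all rate limits.
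\end{lemma}

\begin{proof}
Replacing $|x|$ by $h_M$ and enlarging the limits to $\pm\theta$ can only lower $\off$. Until its first switch, the extremal from $x>M$ has $Y^x=Y_M$, where $Y_M(t)=\int_0^th_M'(x-W(s))\,ds$. If the first switch is at $-c$, the bottom regime is final with probability at least $1-e^{-4\theta M}$. Applying Theorem~\ref{thm:value} and letting $\theta\to\infty$ gives
\[
\off\ge2\int_M^\infty\PP(Y_M\text{ hits }-c\text{ before }c)\,dx .
\]
As $M\downarrow0$, $Y_M$ converges locally uniformly to $Y_0(t)=\int_0^t\sgn(x-W(s))\,ds$. By Fatou's lemma,
\[
\off\ge2\int_0^\infty\PP(Y_0\text{ goes strictly below }-c\text{ before reaching }c)\,dx .
\]
At the first zero of $x-W$, the value of $Y_0$ equals the elapsed time. The density of that time, integrated over $x>0$, is $(2\pi t)^{-1/2}$. Afterwards $Y_0$ is monotone on each excursion, and at inverse local times it is a symmetric stable process of index $1/2$.

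Such a process, started at $t\in(-c,c)$, leaves this interval by a jump below $-c$ with probability $\PP(cR>t)$, where $R$ has density proportional to $(1-r^2)^{-3/4}$ on $(-1,1)$; see~\cite{BGR}. Since $R^2$ has the Beta$(\frac12,\frac14)$ law,
\[
\off\ge2\int_0^c\frac{\PP(cR>t)}{\sqrt{2\pi t}}\,dt=\sqrt{\frac{2c}\pi}\ \E|R|^{1/2}=\gamma\sqrt c .\qedhere
\]
\end{proof}

Now consider the costs of Theorem~\ref{thm:ratio}. By Lemma~\ref{lem:two}(i), $\off<\infty$. For each $T$, choose measurably a plan whose cost is within $1$ of the minimum. Along a subsequence, $T^{-1}\E\int_0^T|X|\,dt$ converges to some $H$, and $\dot P-b$ at a uniform time in $[0,T]$ converges in law to some $V\in[-a_\ell,a_u]$. Then
\begin{equation}\label{eq:split}
\off\ge\cC H+\E g(b+V).
\end{equation}
Comparing $|X(0)|$ and $|X(T)|$ with the averages of $|X|$ over the adjacent intervals of length $\sqrt T$ shows that both have expectation $O(\sqrt T)$. Hence $\E V=0$.

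The path $P(t)-bt$ is a plan for driftless demand. Lemma~\ref{lem:tv} therefore gives $H+c\,\E|V|\ge\gamma\sqrt c$ for all $c>0$, and so
\begin{equation}\label{eq:trade}
H\,\E|V|\ge\gamma^2/4 .
\end{equation}
We also claim that
\begin{equation}\label{eq:floor}
2H\ge0.711\sqrt{A^2+B^2}.
\end{equation}
By symmetry assume $r=B/A\le1$. Theorem~\ref{thm:hinge} with $M=0$ and $k=1-2/\pi$ gives
\[
\frac{2H}A\ge\frac{2k}{1+tk}+\frac{2kr}{1+k/t}.
\]
The choices $t\downarrow0$, $t=\frac14$ and $t=1$ give the lower bounds $0.7267$, $0.6662+0.2962\,r$ and $0.533(1+r)$. We use them on $[0,0.2]$, $[0.2,0.6]$ and $[0.6,1]$, respectively. The increasing convex function $0.711\sqrt{1+r^2}$ is below $0.7251$, $0.83$ and $1.01$ at $r=0.2$, $0.6$ and $1$. Each line thus exceeds it at both ends of its interval, which proves \eqref{eq:floor}.

\subsection{Proof of Theorem~\ref{thm:ratio}: Step 2}
Fix $\alpha\in(0,a_u]$ and $\beta\in(0,a_\ell]$. Put $A'=1/(2\alpha)$ and $B'=1/(2\beta)$, and let $N\ge A'+B'$. Consider the online rule
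\begin{equation}\label{eq:rule}
\dot P-b=\begin{cases}\alpha,&X<L,\\0,&L\le X\le U,\\-\beta,&X>U,\end{cases}\qquad U-L=N-A'-B'.
\end{equation}
Its stationary density equals $1/N$ on $[L,U]$ and has exponential tails of masses $A'/N$ and $B'/N$. In particular, it is log-concave. We claim that, for the best choice of $L$,
\begin{equation}\label{eq:run}
\E h(X)\le\cC\log_2(1+\kappa)\Big(\frac N4+\frac{A'^2+B'^2}{2N}\Big).
\end{equation}

By reflection we may assume $\cC_+=\kappa\cC_-$. The density at the $q$-quantile is
\[
f(q)=\min\{q/A',\ 1/N,\ (1-q)/B'\}.
\]
Changing $L$ translates $X$. Placing the $\kappa/(1+\kappa)$-quantile at $0$ gives $\E h(X)=\cC\,I(\kappa)$, where
\[
I(\kappa)=\int_0^1\frac{\min\{q,\kappa(1-q)\}}{f(q)}\,dq .
\]
The function $(1-q)/f(q)$ is nonincreasing, and $\min\{q,\kappa(1-q)\}/\min\{q,1-q\}$ is nondecreasing. Also,
\[
\int_0^1\frac{\min\{q,\kappa(1-q)\}}{1-q}\,dq=\ln(1+\kappa).
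\]
Chebyshev's integral inequality for the measure $\min\{q,1-q\}\,dq/(1-q)$ therefore gives $I(\kappa)\le\log_2(1+\kappa)\,I(1)$. Finally,
\[
I(1)\le\frac N4+\int_0^{A'/N}(A'-Nq)\,dq+\int_0^{B'/N}(B'-Nq)\,dq=\frac N4+\frac{A'^2+B'^2}{2N},
\]
which proves \eqref{eq:run}.

\subsection{Proof of Theorem~\ref{thm:ratio}: Step 3}
\paragraph{Part I.}
Take $\alpha=a_u$, $\beta=a_\ell$ and $N=2H/\gamma^2$. By \eqref{eq:floor}, $N^2\ge2.42(A^2+B^2)\ge(A+B)^2$. So \eqref{eq:rule} is well defined, and
\[
\frac N4+\frac{A^2+B^2}{2N}\le\Big(\frac14+\frac1{4.84}\Big)N\le\gamma^2N=2H .
\]
If $g=0$, then \eqref{eq:split} and \eqref{eq:run} finish the proof. If $b=0$, the rule has adjustment cost $(\Ip+\Dp)/(2N)$. By \eqref{eq:trade} and $\E V=0$, this is at most $(\Ip+\Dp)\E|V|=2\E g(V)$. Adding the two costs and using \eqref{eq:split} proves Part~I.

\paragraph{Part II.}
By \eqref{eq:trade} and $\E V=0$, the probability $q=\PP(V>0)$ lies in $(0,1)$. Take $\alpha=\E[V\mid V>0]$, $\beta=-\E[V\mid V\le0]$ and $L=U$. Then $A'=q/\E|V|$, $B'=(1-q)/\E|V|$ and $N=1/\E|V|$. The rule uses velocity $b+\alpha$ for a fraction $q$ of the time and $b-\beta$ otherwise. By Jensen's inequality, its adjustment cost is at most $\E g(b+V)$. By \eqref{eq:trade}, the last factor in \eqref{eq:run} is at most $3N/4\le3H/\gamma^2\le7H$. Part~II now follows from \eqref{eq:split}.

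\paragraph{Part III.}
Let $b=0$ and $g=0$. By reflection, assume $\cC_-=\kappa\cC_+$. For $z\ge0$,
\[
\E h(z-A\mathcal E)=\cC\big[z-A+(1+\kappa)Ae^{-z/A}\big].
\]
The left side is convex on $\R$, and the formula shows that it is minimized at $z=A\ln(1+\kappa)$. Lemma~\ref{lem:two}(ii) therefore gives $\on\ge\cC A\ln(1+\kappa)$. The plan $\overline P$ has no shortages, so $\off\le\cC(A+B)$. For $\kappa=1$, Theorem~\ref{thm:hinge} improves this to $\off\le\cC(1-2/\pi)(A+B)$. Letting $\theta_\ell\to-\infty$ sends $B$ to $0$ and proves both lower bounds.\qed

\begin{thebibliography}{99}
\bibitem{AE} J.~Abramson and S.~N. Evans. Lipschitz minorants of Brownian motion and L\'evy processes. \emph{Probab. Theory Related Fields} 158, 2014.
\bibitem{Ank} S.~Ankirchner, S.~Christensen, J.~Kallsen, P.~Le Borne and S.~Perko. Learning to steer with Brownian noise. arXiv:2410.03221, 2024.
\bibitem{Badiei} M.~Badiei, N.~Li and A.~Wierman. Online convex optimization with ramp constraints. \emph{Proc. IEEE CDC}, 2015.
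\bibitem{BankBielert} P.~Bank and F.~Bielert. Causal Hamilton--Jacobi--Bellman equations for anticipative stochastic optimal control. arXiv:2507.08657, 2025.
\bibitem{Bansal} N.~Bansal, A.~Gupta, R.~Krishnaswamy, K.~Pruhs, K.~Schewior and C.~Stein. A 2-competitive algorithm for online convex optimization with switching costs. \emph{Proc. APPROX}, 2015.
\bibitem{BSW} V.~E. Bene\v{s}, L.~A. Shepp and H.~S. Witsenhausen. Some solvable stochastic control problems. \emph{Stochastics} 4, 1980.
\bibitem{BGR} R.~M. Blumenthal, R.~K. Getoor and D.~B. Ray. On the distribution of first hits for the symmetric stable processes. \emph{Trans. Amer. Math. Soc.} 99, 1961.
\bibitem{ChoMeyn} I.-K. Cho and S.~P. Meyn. Efficiency and marginal cost pricing in dynamic competitive markets with friction. \emph{Theoretical Economics} 5, 2010.
\bibitem{DavisBurstein} M.~H.~A. Davis and G.~Burstein. A deterministic approach to stochastic optimal control with application to anticipative control. \emph{Stochastics Stochastics Rep.} 40, 1992.
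\bibitem{Gao} X.~Gao, Y.~Lu, M.~Sharma, M.~S. Squillante and J.~W. Bosman. Bounded-velocity stochastic control for dynamic resource allocation. arXiv:1801.01221, 2018.
\bibitem{Groeneboom} P.~Groeneboom. Estimating a monotone density. \emph{Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, Vol.~II, 1985.
\bibitem{KL1} Z.~Kabluchko and M.~Lifshits. Least energy approximation for processes with stationary increments. \emph{J. Theoret. Probab.} 30, 2017.
\bibitem{KL2} Z.~Kabluchko and M.~Lifshits. Adaptive energy saving approximation for stationary processes. \emph{Izv. Math.} 83, 2019.
\bibitem{KP} B.~Kalyanasundaram and K.~Pruhs. Speed is as powerful as clairvoyance. \emph{J. ACM} 47, 2000.
\bibitem{KS} I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Second edition, Springer, 1991.
\bibitem{LN} M.~A. Lifshits and S.~E. Nikitin. Energy saving approximation of Wiener process under unilateral constraints. arXiv:2306.13305, 2023.
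\bibitem{LS} M.~Lifshits and E.~Setterqvist. Energy of taut strings accompanying Wiener process. \emph{Stochastic Process. Appl.} 125, 2015.
\bibitem{Lin} M.~Lin, A.~Wierman, L.~L.~H. Andrew and E.~Thereska. Dynamic right-sizing for power-proportional data centers. \emph{Proc. IEEE INFOCOM}, 2011.
\bibitem{LMRW} R.~R. London, H.~P. McKean, L.~C.~G. Rogers and D.~Williams. A martingale approach to some Wiener--Hopf problems, I. \emph{S\'eminaire de Probabilit\'es XVI}, 1982.
\bibitem{Sellke} M.~Sellke. Chasing convex bodies optimally. \emph{Proc. ACM--SIAM SODA}, 2020. arXiv:1905.11968.
\bibitem{Shi} M.~Shi, X.~Lin, S.~Fahmy and D.-H. Shin. Competitive online convex optimization with switching costs and ramp constraints. \emph{Proc. IEEE INFOCOM}, 2018.
\bibitem{Spitzer} F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 1956.
\end{thebibliography}

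\end{document}
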